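# Complete Windowed Adjustment for Causal Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We give a necessary and sufficient graphical condition for exact behavioral cloning from a window of observations. It holds in every causal diagram, and deciding it is NP-complete.
   *Context:* Kumor et al. (2021) settle the case of full history. The windowed result of Tagor et al. (2026) addresses sufficiency only.

2. We show that a window of $k$ steps loses nothing once the reward-relevant part of the environment has memory at most $k$.
   *Context:* Tagor et al. (2026) bound every confounded component and assume time-homogeneity. We need neither assumption, and we show that their transfer from a short proxy graph can fail.

3. For time-homogeneous diagrams with confounding of unbounded reach, we prove that the shortest valid window is either at most a constant or at least a constant fraction of the horizon.
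   *Context:* The constant is at most $2^{O(n^2)}$ for $n$ variables per step, and it cannot be polynomial in $n$.

## Abstract

An imitator acting over a long horizon can condition on only a short window of its past. Tagor, Li and Bareinboim (2026) state that windowed adjustment sets computed on a short proxy graph satisfy the sequential $\pi$-backdoor criterion, provided the diagram is time-homogeneous and all confounded components are short. We replace this statement with an exact characterization that needs neither hypothesis. Some choice of covariates in the window makes cloning exact if and only if the diagram contains a set of nodes that we call a certificate. Without one, every choice loses at least $1/9$ in expected binary reward in some compatible model. From this characterization we derive lossless windows under a much weaker bound on confounding, a correct rule for transferring adjustment sets across horizons, and a gap between bounded and linear window lengths.

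## 1 Introduction

When an expert acts on information that the imitator lacks, copying the expert's conditional action distribution may fail to reproduce its reward. Causal imitation learning uses a causal diagram to choose covariates for which copying succeeds (Zhang et al., 2020; Kumor et al., 2021). These covariates can extend over the whole history, which is impractical for long episodes.

Tagor et al. (2026) restrict the covariates to the last $k$ steps and obtain strong results on long control tasks. Their Theorem 1 supports this restriction under two assumptions: confounding has reach at most $k$, and the causal structure repeats over time. Three questions remain. Exactly when does a given window suffice? Which confounders need to be short-lived? How long must the window be when they are not?

We answer the first question for arbitrary diagrams (Theorem 1) and use the answer to address the other two (Theorems 2 and 3). We then show that the shortest window can be very long (Proposition 2) and is hard to find (Theorem 4). Appendix A reviews earlier work, and Appendix B contains all proofs.

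**Notations.** Capital letters denote variables and bold letters denote sets. We write $\mathrm{pa}$ for parents and $\mathrm{An}$ for ancestors, counting a node as its own ancestor. A walk may repeat nodes. An interior position of a walk is a *collider* if both adjacent edges point into it, a *fork* if both point out, and a *chain* otherwise. A walk is *open* given $\mathbf Z$ if its colliders lie in $\mathbf Z$ and its forks and chains do not. Two nodes outside $\mathbf Z$ are d-connected exactly when an open walk joins them (Shachter, 1998). The *bias* of a bit $b$ is $\mathbb E[(-1)^b]$.

## 2 The Challenge of Imitation from a Bounded Window

**Definition 1 (Diagram and model).** A causal diagram is a directed acyclic graph $\mathcal G$ on observed nodes $\mathbf V^O$ and latent nodes $\mathbf V^L$. It has a topological order $\prec$ and timesteps $t(V)\in\{0,\dots,H\}$ that are nondecreasing along $\prec$. The actions form a set $\mathbf X\subseteq\mathbf V^O$. The reward $Y$ is latent and last, with $t(Y)=H$. A compatible structural causal model (SCM) makes each variable a finite-valued function of its parents and its own independent noise. It is *positive* if $P(\mathbf v^O)>0$ for all $\mathbf v^O$.

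A bidirected edge is represented by a latent common parent.

**Definition 2 (Windows and clones).** A *window system* $\mathbf W$ assigns to each action $X$ a set $\mathbf W_X$ of observed nodes before $X$, such that

$$V\prec X\prec X' \text{ and } V\in\mathbf W_{X'}\quad\Longrightarrow\quad V\in \mathbf W_X. \tag{1}$$

The *sliding window* $\mathbf W^k$ gives $X$ all observed $V\prec X$ with $t(V)\ge t(X)-k$.

A *scope within* $\mathbf W$ is a family of sets $\mathbf Z_X\subseteq\mathbf W_X$. Its *clone* $\pi_{\mathbf Z}$ draws each action $X$ from $P(X\mid\mathbf Z_X)$. The scope is *exact* if $P(Y\mid do(\pi_{\mathbf Z}))=P(Y)$ in every positive compatible SCM.

Condition (1) says that a forgotten observation stays forgotten. It also permits a different window length for each sensor.

### 2.1 Sequential $\pi$-Backdoor Criterion

**Definition 3 (Kumor et al., 2021).** Let $\mathcal G'_X$ be $\mathcal G$ with the parents of every action $X'\succ X$ replaced by $\mathbf Z_{X'}$. A scope satisfies the sequential $\pi$-backdoor criterion, or is *admissible*, if every action $X$ meets one of two conditions:

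- $X\notin\mathrm{An}(Y)$ in $\mathcal G'_X$;
- $\mathbf Z_X$ d-separates $X$ from $Y$ in $\mathcal G'_X$ with the edges out of $X$ deleted.

**Fact 1 (Kumor et al., 2021).** Every admissible scope is exact.

Let $k^*$ be the least $k$ for which an admissible scope lies within $\mathbf W^k$, with $k^*=\infty$ if there is none.

## 3 Complete Windowed Adjustment

We first recall the result of Tagor et al. (2026). Project $\mathcal G$ onto $\mathbf V^O\cup\{Y\}$. Let $\mathrm{pa}^+(V)$ consist of the nodes joined to $V$ by bidirected paths among its predecessors, together with the parents of these nodes and of $V$. The diagram has *$k$-bounded influence* if every $\mathrm{pa}^+(V)$ lies within $k$ steps of $V$. Their Theorem 1 assumes this and time-homogeneity. It asserts that admissible sets computed on a proxy of horizon $k+1$ remain admissible when transferred to horizon $H$. Two examples show why a different statement is needed.

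**Failure of transfer from a short proxy.** A confounder may take longer than the proxy's horizon to reach the reward.

**Example 1 (Delayed damage).** Let $S,A,B$ be observed, $X$ the action and $U$ latent, with edges

$$S_t\to X_t\to S_{t+1},\quad S_t\to S_{t+1},\quad X_t\leftarrow U_t\to A_{t+1},\quad A_t\to B_{t+1},\quad B_t\to S_{t+1},$$

and $\mathrm{pa}(Y)=\{S_H,X_H\}$. The only nontrivial confounded components are the pairs $\{X_t,A_{t+1}\}$, so both assumptions hold with $k=1$.

For $H\le2$, no confounded $A_t$ is an ancestor of $Y$. The past states and actions, which the proxy computation selects, are then admissible. For $H\ge3$, no covariate of $X_0$ blocks

$$X_0\leftarrow U_0\to A_1\to B_2\to S_3\to\cdots\to S_H\to Y,$$

and $X_0$ is an ancestor of $Y$ under every scope. No admissible scope exists, so the transfer claim does not hold as stated. The gap is in Step 3 of its proof, which takes the proxy reward to attach to the same nodes as the true future. ∎

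**Failure of bounded influence under hidden expert memory.** The assumption also excludes easy problems.

**Example 2 (An expert with memory).** Take $S_t\to S_{t+1}\leftarrow X_t$ and $\mathrm{pa}(Y)=\{S_H,X_H\}$. Give the expert a latent memory $M$, with $S_t\to M_t\to X_t$ and $M_t\to M_{t+1}$. Since $X_0$ and $X_H$ are confounded, bounded influence requires $k\ge H$. Yet $\mathbf Z_{X_t}=\{S_t\}$ is admissible. ∎

### 3.1 Window Certificates

In Definition 3, the covariates of each action change the graph used for all earlier actions. We replace this coupled choice by a single set of nodes, tested in the original diagram.

**Definition 4 (Certificate).** A set $\mathbf R$ is *closed* if it contains $Y$ and the parents of every node of $\mathbf R\setminus\mathbf X$. The *frontier* of an action $X$ is

$$\mathbf F_X=\{V\prec X:\ V\text{ has a child in }\mathbf R\setminus\mathbf X\text{ that comes after }X\}.$$

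A *leak* at $X$ is a walk in $\mathcal G$ from $X$ to $\mathbf F_X\setminus\mathbf W_X$ that is open given $\mathbf R\cap\mathbf W_X$. A *certificate* for $\mathbf W$ is a closed set $\mathbf R$ with no leak at any action in $\mathbf R$.

**Theorem 1 (Completeness of Windowed Adjustment).** For every diagram and window system $\mathbf W$, the following are equivalent.

- (a) Some scope within $\mathbf W$ is exact.
- (b) Some scope within $\mathbf W$ is admissible.
- (c) There is a certificate for $\mathbf W$.

A certificate $\mathbf R$ yields the admissible scope

$$\mathbf Z_X=\mathbf R\cap\mathbf W_X\ \text{ for } X\in\mathbf R,\qquad \mathbf Z_X=\varnothing\ \text{ otherwise}. \tag{2}$$

If there is no certificate, then each scope $\mathbf Z$ within $\mathbf W$ has a positive SCM with $Y\in\{0,1\}$ and

$$\mathbb E[Y]-\mathbb E[Y\mid do(\pi_{\mathbf Z})]\ge 1/9. \tag{3}$$

In that case there is also a single positive SCM, with vector-valued $Y$, in which every such clone misses $P(Y)$ by at least $1/9$ in total variation.

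When every ancestor of the reward affects it through the environment, the impossibility extends beyond cloning.

**Proposition 1.** Suppose every ancestor of $Y$ has a directed path to $Y$ with no action in its interior. If $\mathrm{An}(Y)$ is not a certificate for $\mathbf W$, then in some compatible SCM no policy of the form $\{\pi_X(x\mid\mathbf w_X)\}$ reproduces $P(Y)$.

### 3.2 Lossless Windows

**Definition 5 (Environment memory).** Let $\mathbf R$ be closed. Its *components* are the connected components of the graph on $\mathbf R\setminus\mathbf X$ that keeps only edges with a latent tail. Write $\mathrm{last}(\mathbf C)$ for the last node of a component $\mathbf C$. The *memory* of $\mathbf R$ is

$$\kappa(\mathbf R)=\max\{\,t(\mathrm{last}(\mathbf C))-t(V):\ \mathbf C\text{ a component},\ V\in(\mathbf C\cup\mathrm{pa}(\mathbf C))\cap\mathbf V^O\},$$

with $\max\varnothing=0$. A *conflict* is a directed path, with interior outside $\mathbf R$, from a latent node of a component $\mathbf C$ to an action $X\in\mathbf R$ with $X\prec\mathrm{last}(\mathbf C)$.

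> **Algorithm 1: Least conflict-free set**
>
> 1. Let $\mathbf R$ be the least closed set.
> 2. While $\mathbf R$ has a conflict, let $O$ be the first observed node on it. If $O$ is its final action, return FAIL. Otherwise replace $\mathbf R$ by the least closed set containing $\mathbf R\cup\{O\}$.
> 3. Return $\mathbf R^*=\mathbf R$.

**Theorem 2 (Lossless Windows).** Algorithm 1 runs in polynomial time. It fails exactly when no admissible scope exists, even with full history. Otherwise $\mathbf R^*$ is a certificate for $\mathbf W^k$ for every $k\ge\kappa(\mathbf R^*)$. Under $k$-bounded influence, $\kappa(\mathbf R^*)\le k$.

Thus, under bounded influence alone, a window of $k$ steps works whenever the full history does. The condition $\kappa(\mathbf R^*)\le k$ is much weaker, since it ignores confounding among actions and among nodes outside $\mathbf R^*$. In Example 2, $\kappa(\mathbf R^*)=1$ for every $H\ge1$.

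### 3.3 Horizon-Independent Adjustment

A *template* specifies $n$ ordered variables per step, including the latent ones. It also specifies the edges within a step, the edges from each step to the next, and the parents of $Y$ in the final step. Longer edges can be subdivided by latent variables without affecting Definition 3. Latent chains may run through the entire episode.

Let $k^*(H)$ be the value of $k^*$ when the template is unrolled over steps $0,\dots,H$. We identify a set $\mathbf R\ni Y$ with the word $\mathbf R_0\cdots\mathbf R_H$ of its slices.

**Theorem 3 (Transfer and Window Gap).** Fix a template with $n$ variables per step.

1. For every $k$, one can compute from the template and $k$ alone a finite list of word triples $(\alpha,\beta,\gamma)$, each of total length $2^{O(n^2+nk)}$, with two properties. Every word $\alpha\beta^m\gamma$ with $m\ge0$ is a certificate for $\mathbf W^k$. Every $H$ with $k^*(H)\le k$ is the horizon of one of these words.
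2. Let $K=2^{30n^2+2}$. For every $H$,
$$k^*(H)\le K\qquad\text{or}\qquad k^*(H)>H/K.$$

Part 1 is a sound and complete replacement for the proxy transfer. Applied with $k=K$, it covers every horizon at which a window of at most $H/K$ steps suffices.

## 4 Limits of Windowed Adjustment

**Both sides of the gap occur, and the constant is not polynomial.**

**Proposition 2.** Some template has $k^*(H)=H$ for all $H$. For distinct primes $p_1,\dots,p_m$ with product $p$, some template with one action and $n=4+\sum_jp_j$ variables per step has $k^*(H)=p$ for all $H\ge p$.

For the first $m$ primes, the prime number theorem gives $p=\exp((1+o(1))\sqrt{n\ln n})$.

**Finding a certificate is hard in general.** This contrasts with the polynomial test for full history.

**Theorem 4 (Hardness).** Given a diagram and $k$, deciding whether $k^*\le k$ is NP-complete, even with at most one action per timestep.

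## 5 Conclusion

Certificates determine exactly when adjustment within a window reproduces an expert's reward. If the problem admits adjustment at all, a short memory in the reward-relevant environment guarantees a short window, however long the expert's hidden memory is. In time-homogeneous diagrams, the required window is bounded or at least linear in the horizon, and bounded windows admit periodic adjustment sets. Appendix C lists the limitations.

## References

- Bareinboim, Zhang and Lee (2026). An introduction to causal reinforcement learning. arXiv:2606.24160.
- Chrobak (1986). Finite automata and unary languages. *Theoretical Computer Science*.
- Derman and Strauch (1966). A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*.
- Jahn, Karnik and Schulman (2025). Causal identification in time series models. arXiv:2504.20172.
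- Kumor, Zhang and Bareinboim (2021). Sequential causal imitation learning with unobserved confounders. *NeurIPS*.
- Kupferman, Piterman and Vardi (2009). From liveness to promptness. *Formal Methods in System Design*.
- Lauritzen and Nilsson (2001). Representing and solving decision problems with limited information. *Management Science*.
- Li, Xu, Min, Tian and Du (2026). Minimal recurrent behavioral memory for imitation under partial observability. arXiv:2609.25757.
- Ruan, Zhang, Di and Bareinboim (2023). Causal imitation learning via inverse reinforcement learning. *ICLR*.
- Shachter (1998). Bayes-Ball: The rational pastime. *UAI*.
- Shao, Kleine Buening and Kwiatkowska (2025). Causal imitation learning under expert-observable and expert-unobservable confounding. arXiv:2502.07656.
- Shpitser, VanderWeele and Robins (2010). On the validity of covariate adjustment for estimating causal effects. *UAI*.
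- Tagor, Li and Bareinboim (2026). Scalable causal imitation learning. arXiv:2607.17003.
- Tian and Pearl (2002). A general identification condition for causal effects. *AAAI*.
- Zhang, Kumor and Bareinboim (2020). Causal imitation learning with unobserved confounders. *NeurIPS*.

## A Related Work

**Causal imitation learning.** Zhang et al. (2020) treat a single action. Kumor et al. (2021) introduce Definition 3, prove it complete when the whole past is available, and decide it with the FindOX algorithm. Algorithm 1 is a variant of FindOX, built on confounded components in the sense of Tian and Pearl (2002). The new content of Theorem 2 is the window bound.

Parity counterexamples also come from Kumor et al. Windows need a further argument, because a clone may block a path with a variable that another cloned action ignores. Types B and C in Appendix B.1 handle this case. Ruan et al. (2023) and Bareinboim et al. (2026) apply the criterion to prescribed policy spaces. The windowed problem studied here is due to Tagor et al. (2026).

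**Adjustment and limited memory.** Requiring an adjustment to be valid in every compatible model follows Shpitser et al. (2010). Lauritzen and Nilsson (2001) use d-separation to prune inputs in limited-memory decision problems. The sufficiency of the current state in Example 2 is classical (Derman and Strauch, 1966). Li et al. (2026) characterize the recurrent memory needed to reproduce a specified expert whose behavior is determined by the observed history. Shao et al. (2025) use instruments under additive confounding noise of bounded reach.

**Periodic graphs and automata.** Jahn et al. (2025) cut repeated sections out of periodic diagrams to bound the look-back needed for effect identification. Theorem 3 uses the same finite-state viewpoint. Its checkpoints adapt the alternating-color technique of Kupferman et al. (2009). Lemma 2 and the prime cycles in Proposition 2 are standard devices for unary automata (Chrobak, 1986).

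## B Proofs

**Setup and notation.** Every node of a walk is an ancestor of an endpoint or of a collider. Hence all nodes of a leak at $X$, other than the first, precede $X$. A return to $X$ is impossible, since it would be a collider outside the conditioning set. Closedness gives $\mathbf F_X\subseteq\mathbf R$.

### B.1 Proof of Theorem 1

Fact 1 gives (b)⇒(a).

**Step 1: Certificates are sound.** Let $\mathbf R$ be a certificate, take the scope (2), and fix an action $X$. In $\mathcal G'_X$, each node of $\mathbf R$ after $X$ has all its parents in $\mathbf R$. So every ancestor of $Y$ at or after $X$ lies in $\mathbf R$. If $X\notin\mathbf R$, the first condition of Definition 3 holds.

Let $X\in\mathbf R$, and suppose an open walk from $X$ to $Y$ violates the second condition. Let $D$ be its first node with $D\succ X$, and let $V$ be the preceding node. The edges out of $X$ are deleted, so $V\prec X$ and $V\to D$. In particular $V\notin\mathbf Z_X$. Since $X$ and all colliders precede $D$, the node $D$ is an ancestor of $Y$, and so $D\in\mathbf R$.

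If $D$ is an action, then $V\in\mathbf R\cap\mathbf W_D$, and (1) gives $V\in\mathbf Z_X$. If $D$ is not an action, then $V\in\mathbf F_X\setminus\mathbf W_X$, and the walk up to $V$ is a leak. Both cases are contradictions, which proves (c)⇒(b).

**Step 2: The closed set of a scope.** Fix any scope $\mathbf Z$ within $\mathbf W$. A *link* into a non-action is an edge into it. A link into an action $E$ is a directed path to $E$ that starts in $\mathbf Z_E$ and has no interior node in $\mathbf Z_E$.

Let $\mathbf R=\mathbf R(\mathbf Z)$ consist of $Y$ and all nodes joined to $Y$ by a sequence of links. This set is closed. For each of its nodes, fix one such sequence and call it that node's *wire*. The endpoints of the links of a wire are its *anchors*, and they lie in $\mathbf R$. We use the following observation.

> (†) Suppose a directed path starts outside $\mathbf R$ and $E$ is its first node in $\mathbf R$. Then $E$ is an action, and no earlier node of the path lies in $\mathbf Z_E$.

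The first claim follows from closedness. For the second, the last such node would start a link into $E$ and so belong to $\mathbf R$. Steps 3–5 prove the next lemma.

**Lemma 1.** If $\mathbf R(\mathbf Z)$ is not a certificate for $\mathbf W$, then (3) holds in some positive SCM with binary reward.

**Step 3: From a leak to a test walk.** Suppose there is a leak at $X\in\mathbf R$. We construct a walk $w_0=X,w_1,\dots,w_m=E$ with $E\in\mathbf R$. Its end edges point into $X$ and $E$, and all its colliders lie in $\mathbf R\cap\mathbf Z_X$. It has one of three types.

- **Type A.** No fork or chain lies in $\mathbf Z_X$. The walk ends with a link $w_r\to\cdots\to E$, where $w_r\prec X\prec E$.
- **Type B.** The walk ends with such a link. The first fork or chain in $\mathbf Z_X$ is at a position $s$ with $r<s<m$.
- **Type C.** The first fork or chain in $\mathbf Z_X$ is at a position $s$. The part $w_s\to\cdots\to E$ is directed and avoids $\mathbf Z_E$, and $E$ is an action before $X$. If $s$ is a fork, then $w_{s-i}=w_{s+i}$ for $1\le i\le m-s$.

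Let the leak end at $F$, and append an edge $F\to D$ with $D\in\mathbf R\setminus\mathbf X$ and $D\succ X$. This walk has three properties: its interior precedes $X$, its colliders lie in $\mathbf R$, and its forks and chains lie outside $\mathbf R\cap\mathbf Z_X$.

An *obstruction* is a collider outside $\mathbf Z_X$, or a fork or chain in $\mathbf Z_X$. A walk with no obstruction has type A. Otherwise consider the obstruction nearest to $X$.

*Case 1: it is a collider $C\notin\mathbf Z_X$.* Follow the wire of $C$ up to its first anchor that does not precede $X$.

If this path avoids $\mathbf Z_X$, that anchor is not $X$, because links into $X$ start in $\mathbf Z_X$. The walk up to $C$, followed by this path, has type A.

Otherwise let $Q$ be the first node of the path in $\mathbf Z_X$.

- If $Q\in\mathbf R$, replace the collider $C$ by the detour $C\to\cdots\to Q\leftarrow\cdots\leftarrow C$. This preserves the three properties and removes one obstruction, so we repeat the argument.
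- If $Q\notin\mathbf R$, then $Q$ is interior to a link into an action $E$. We have $E\ne X$ because $Q\in\mathbf Z_X$. Take the walk up to $C$, followed by the wire up to $E$. It has type B if $E\succ X$ and type C if $E\prec X$.

*Case 2: it is a fork or chain $Q\in\mathbf Z_X$.* Then $Q\notin\mathbf R$. Leave $Q$ by an outgoing edge of the walk, choosing the side of $X$ if possible, and follow the walk while its edges point forward. We reach a collider, $X$ or $F$, all of which lie in $\mathbf R$. Let $E$ be the first node of $\mathbf R$ that we meet. By (†), $E$ is an action and this path avoids $\mathbf Z_E$. Since $Q\in\mathbf Z_X$, we have $E\ne X$, so $E\prec X$. The walk up to $Q$, followed by this path, has type C.

**Step 4: The model.** Place a bit $b_j$ on $w_j$ for each position $j$. Repeated visits to a node use separate bits.

- At a fork, $b_j$ is a fresh fair coin.
- At every other position, $b_j$ is the XOR of the neighboring bits that point into it and a fresh noise bit $\eta_j$.

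Each $\eta_j$ is $\mathrm{Bern}(\varepsilon)$, with one exception. In types B and C, if $s$ is a chain, then $\eta_s$ is $\mathrm{Bern}(1/4)$. Put $\rho=1/2$ when the exception applies, and $\rho=1$ otherwise.

The *terminals* are the two endpoints and the colliders. Send each terminal bit to $Y$ along the wire of its node. Each subsequent node of the wire receives a new bit, equal to the previous one with fresh $\mathrm{Bern}(\varepsilon)$ noise. Every variable other than $Y$ is the tuple of its bits, or a fair coin if it has none. Set $Y=1$ exactly when the bits delivered to it have even parity. Each bit has its own noise, so the SCM is positive.

Consider a link of a wire, or the final link in types A and B. Let $E'$ be its end and $\delta$ the XOR of its first and last bits. We claim:

> (‡) Under the clone, $\delta$ is independent of all variables before $E'$ and has the same law as under the expert.

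This is immediate if $E'$ is not an action. Let $E'$ be an action. Under the expert, $\delta$ is the XOR of the noises along the link. These noises affect only interior nodes of the link and nodes at or after $E'$, and none of those lies in $\mathbf Z_{E'}$. So $\delta$ is independent of $\mathbf Z_{E'}$. The first bit of the link is part of $\mathbf Z_{E'}$. Hence drawing $E'$ from $P(E'\mid\mathbf z_{E'})$ gives $\delta$ the same law for every $\mathbf z_{E'}$, which proves (‡).

Let $c$ be the XOR of the collider bits, and let $\Sigma=b_0\oplus c\oplus b_m$. By (‡), under both the expert and the clone,

$$\mathbb E[Y]=\tfrac12\big(1+\mathrm{bias}(\Sigma)\big)+O(\varepsilon). \tag{4}$$

Under the expert, each coin occurs twice in $\Sigma$ and each $\eta_j$ once. So the expert's bias is $\rho-O(\varepsilon)$.

**Step 5: The clone loses bias.**

*Type A.* Under the expert, flipping all fork coins flips $b_0$ and preserves every collider bit. The only walk or wire bits in $\mathbf Z_X$ are collider bits and their noisy copies, since the wires of $X$ and $E$ do not precede $X$. So $b_0$ is fair given $\mathbf Z_X$. Under the clone, it is therefore fair and independent of everything before $X$. Write

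$$\Sigma=b_0\oplus(c\oplus b_r)\oplus(b_r\oplus b_m).$$

The middle term is fixed before $X$. The last is independent of the other two by (‡). Thus the clone's bias is $0$.

*Types B and C.* Put $\nu=b_0\oplus c\oplus b_s$. All colliders occur before position $s$. Under the expert, $\nu$ is therefore the XOR of the noises $\eta_j$ with $j\le s$.

For fixed values of these noises, the map from fork coins to the collider bits and $b_s$ is a bijection. Indeed, $b_s$ determines the last coin, and each collider then determines the preceding coin. So the collider bits and $b_s$ are jointly independent of these noises. Every bit in $\mathbf Z_X$ is a function of the collider bits, $b_s$, and other independent randomness. Hence $\nu$ is independent of $\mathbf Z_X$.

Now $c\oplus b_s$ is a function of $\mathbf Z_X$. It follows that under the clone, $\nu$ is independent of everything before $X$ and keeps its law. Its bias lies in $[0,\rho]$.

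In type B we have $\rho=1/2$ and

$$\Sigma=\nu\oplus(b_s\oplus b_r)\oplus(b_r\oplus b_m).$$

The middle term is fixed before $X$, so by (‡) the three terms are independent. The last has bias at most $1/2$, because its link contains $\eta_s$. The clone's bias is thus at most $1/4$.

In type C we have $\Sigma=\nu\oplus(b_s\oplus b_m)$, and the second term is fixed before $X$. Under the expert, the coin or noise at position $s$ affects only the nodes $w_s,\dots,w_{m-1}$ and nodes at or after $E$. For a fork, this uses $w_{s-i}=w_{s+i}$. None of these nodes lies in $\mathbf Z_E$. So, given $\mathbf Z_E$, the bit $b_m$ has bias $0$ if $s$ is a fork, and absolute bias at most $1/2$ if $s$ is a chain. Since $b_s$ is fixed before $E$, the same bounds hold for $b_s\oplus b_m$ under the clone. The clone's bias is therefore $0$ for a fork and at most $1/4$ for a chain.

In every case the clone's bias is at most $\rho-1/4$. By (4), the reward gap is at least $1/8-O(\varepsilon)$, which exceeds $1/9$ for small $\varepsilon$. This proves Lemma 1, and with it (a)⇒(c) and (3).

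**Step 6: One model for all scopes.** Suppose there is no certificate. Take the independent product of these models over the finitely many scopes within $\mathbf W$. Conditional distributions factor across the product, so a clone acts as the corresponding clone in each factor. In its own factor, it shifts the mean of a binary coordinate of $Y$ by at least $1/9$. ∎

### B.2 Proof of Proposition 1

Take a leak for $\mathbf R=\mathrm{An}(Y)$ and append an edge $F\to D$ as in Step 3. All nodes of this walk lie in $\mathbf R$, so its forks and chains lie outside $\mathbf W_X$. Place bits on it as in Step 4, with all noise bits set to zero. Use wires with no interior action, make variables without bits constant, and let $Y$ be the vector of delivered bits.

Under any policy the wires copy exactly. So $Y=(b_0,\mathbf c,b_m)$, where $\mathbf c$ is the vector of collider bits, and $\mathbf W_X$ is a function of $\mathbf c$. The bit $b_m=b_{m-1}$ is fixed before $X$. Hence $b_0$ and $b_m$ are independent given $\mathbf c$. Under the expert, given $\mathbf c$, the bit $b_0$ is fair and determines $b_m$. The two laws of $Y$ differ. ∎

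### B.3 Proof of Theorem 2

**Step 1: A conflict-free closed set is a certificate for $k\ge\kappa(\mathbf R)$.** Suppose a leak runs from $X\in\mathbf R$ to $F$. Let $F\to D$, where $D\succ X$ lies in the component $\mathbf C$. By the choice of $k$, every observed node of $\mathbf C\cup\mathrm{pa}(\mathbf C)$ before $X$ lies in $\mathbf R\cap\mathbf W^k_X$. So $F$ is latent and belongs to $\mathbf C$.

Read the leak starting from $F$. Let $V'$ be its first node outside $\mathbf C$, and $V$ the preceding node. If $V'\to V$, then $V'$ is an observed parent of $\mathbf C$ and blocks the walk. So $V\to V'$. Then $V$ is latent, since otherwise it would block the walk.

Consequently $V'$ is an action or lies outside $\mathbf R$. The walk continues along forward edges until it meets a collider or $X$, both of which lie in $\mathbf R$. By closedness, its first node in $\mathbf R$ after $V$ is an action $X'$. We have $X'\preceq X\prec D$, so the path from $V$ to $X'$ is a conflict. This is a contradiction.

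**Step 2: An admissible scope gives a conflict-free closed set.** Let $\mathbf Z$ be admissible. By Fact 1 and Lemma 1, $\mathbf R(\mathbf Z)$ is a certificate for $\mathbf W^H$. Each of its latent nodes other than $Y$ has a non-action child in the set. Such a node therefore has a directed path, with latent interior, to an observed node or $Y$ in its own component.

Suppose $U\to\cdots\to X$ is a conflict with $U\in\mathbf C$. Walk backward from $X$ to $U$, and then along component edges to $\mathrm{last}(\mathbf C)$. Replace each latent collider other than $Y$ by a detour down the directed path just described and back. Stop just before the first node later than $X$.

Component edges have latent tails. So the walk ends at a latent node of $\mathbf F_X$, and its observed nodes in $\mathbf C$ are exactly its colliders. Its forks and chains are latent or outside $\mathbf R(\mathbf Z)$. It is a leak, which is a contradiction.

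**Step 3: The algorithm stays inside every conflict-free closed set.** Let $\mathbf R'\supseteq\mathbf R$ be such a set. Let $U\to\cdots\to X$ be a conflict of $\mathbf R$, with $U\in\mathbf C$ and first observed node $O$. Suppose that $O=X$ or $O\notin\mathbf R'$.

On this path, let $U'$ be the last node of $\mathbf R'$ before $O$, and let $X'$ be the first node of $\mathbf R'$ at or after $O$. Then $X'$ is an action and $X'\preceq X$. The nodes from $U$ to $U'$ are latent, and by closedness they lie in $\mathbf R'$. So $U'$ belongs to the component of $\mathbf R'$ that contains $\mathbf C$. The path from $U'$ to $X'$ is then a conflict of $\mathbf R'$, which is impossible.

Hence $O\ne X$ and $O\in\mathbf R'$. With Steps 1 and 2, this shows that the algorithm fails exactly when no admissible scope exists. Each round either fails or adds a node, and it needs only graph searches.

**Step 4: Comparison with bounded influence.** Let $\mathbf C$ be a component of $\mathbf R^*$. Latent nodes other than $Y$ enter $\mathbf R^*$ only as parents of non-actions. So each such node $V\in\mathbf C$ reaches some $o(V)\in\mathbf C\cap(\mathbf V^O\cup\{Y\})$ by a directed path with latent interior. Put $o(V)=V$ for the remaining nodes of $\mathbf C$.

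For each component edge $U\to V$, the nodes $o(U)$ and $o(V)$ are equal or joined by a bidirected edge in the projection. Also, each observed parent of $V$ is a parent of $o(V)$ in the projection. Therefore $\mathrm{last}(\mathbf C)$ is observed or equals $Y$, and all other observed nodes of $\mathbf C\cup\mathrm{pa}(\mathbf C)$ lie in $\mathrm{pa}^+(\mathrm{last}(\mathbf C))$. Bounded influence gives $\kappa(\mathbf R^*)\le k$. ∎

### B.4 Proof of Theorem 3

**Lemma 2.** Consider a directed multigraph with at most $N$ vertices and some marked edges. Suppose a directed walk traverses marked edges at least $N$ times. Then some walk with the same endpoints and length has the form $\alpha\beta^m\gamma$, where $|\alpha|,|\gamma|<N^2$ and $\beta$ is a cycle of length at most $N$ containing a marked edge.

*Proof.* Among the starting vertex and the heads of the first $N$ marked traversals, two coincide. The closed walk between them decomposes into simple cycles. One of these, $\beta$, contains a marked edge. Split the original walk at a vertex of $\beta$.

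If either part has length at least $N|\beta|$, two of its visits agree in both vertex and position modulo $|\beta|$. Delete the segment between them, and repeat. The total deleted length is a multiple of $|\beta|$, so inserting copies of $\beta$ at the split restores it. ∎

**Step 1: Summarizing the past.** Let $\mathbf V_t$ be slice $t$. For a conditioning set $\mathbf Z$, define a relation $\sigma_t(\mathbf Z)$ on $\mathbf V_t\times\{\text{head},\text{tail}\}$. It records which pairs of nodes are joined by an open walk of positive length within slices $0,\dots,t$, and with which edge marks at the two ends. There are at most $2^{4n^2}$ such relations.

A walk can enter or leave the slices $0,\dots,t$ only at $\mathbf V_t$. Whether it is open at that visit depends only on the edge marks and on $\mathbf Z\cap\mathbf V_t$. So $\sigma_t(\mathbf Z)$, together with the part of $\mathbf Z$ in slices $t,\dots,t'$, determines $\sigma_{t'}(\mathbf Z)$. It also determines which nodes in those slices are joined by open walks within slices $0,\dots,t'$.

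For an action $X$ in slice $t$, the frontier lies in $\mathbf V_{t-1}\cup\mathbf V_t$ and is determined by $\mathbf R_t$ and $\mathbf R_{t+1}$. Here $\mathbf R_{H+1}$ is an end symbol standing for $Y$.

**Step 2: Transfer.** Define the state at time $t$ as

$$\big(\mathbf R_{t-k},\dots,\mathbf R_{t+1};\ \sigma_{t-k}(\varnothing)\big),$$

with blanks at negative indices. A transition appends $\mathbf R_{t+2}$ and updates the state. It is allowed if slice $t+1$ satisfies closedness and there is no leak for $\mathbf W^k$ at the actions in $\mathbf R_{t+1}$. By Step 1, the state and the appended symbol determine both the test and the update. Initial states pass the same tests at slice $0$. Final states carry the end symbol, satisfy $\mathrm{pa}(Y)\subseteq\mathbf R_t$, and have no outgoing transitions.

This gives a computable graph with $N_k=2^{O(n^2+nk)}$ states. Its walks of length $H$ from an initial to a final state are exactly the certificates for $\mathbf W^k$ at horizon $H$.

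List all such walks of length below $N_k$, with $\beta$ empty. Also list all triples that satisfy the length bounds of Lemma 2, where $\alpha\gamma$ is such a walk and $\beta$ is a cycle at the junction. Every resulting word is a certificate. By Theorem 1 and Lemma 2 with all edges marked, every $H$ with $k^*(H)\le k$ is covered.

**Step 3: A state graph that does not depend on the window.** Choose *checkpoints* $T\subseteq\{0,\dots,H\}$ with $0\in T$. Let $a(t)$ be the latest checkpoint at or before $t$. Let $b(t)$ be the checkpoint before $a(t)$, or $0$ if there is none. Give an action at time $t$ all earlier observed nodes from time $b(t)$ onward. Since $b$ is nondecreasing, this defines a window system $\mathbf W^T$.

Write $\mathbf R^{\ge s}$ for the observed members of $\mathbf R$ at times at least $s$. Use the state

$$\big(\mathbf R_t,\ \mathbf R_{t+1};\ \sigma_t(\varnothing),\ \sigma_t(\mathbf R^{\ge a(t)}),\ \sigma_t(\mathbf R^{\ge b(t)})\big).$$

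A transition now also chooses whether $t+1$ is a checkpoint, and it is marked if so. On an unmarked transition, each summary is extended by one slice. On a marked transition, $b(t+1)=a(t)$ and $a(t+1)=t+1$. The last summary is then obtained from $\sigma_t(\mathbf R^{\ge a(t)})$, and the middle one from $\sigma_t(\varnothing)$. The tests of Step 2 are applied with the windows $\mathbf W^T$.

There are at most $2^n(2^n+1)2^{12n^2}\le N:=2^{15n^2}$ states. Walks from an initial to a final state correspond exactly to pairs $(\mathbf R,T)$ in which $\mathbf R$ is a certificate for $\mathbf W^T$.

**Step 4: The gap.** Note that $K=4N^2$. Suppose $k=k^*(H)$ satisfies $K<k\le H/K$. Put checkpoints at the multiples of $k$. Then $\mathbf W^k_X\subseteq\mathbf W^T_X$ for all $X$, so Theorem 1 gives a certificate for $\mathbf W^T$. Its walk has $\lfloor H/k\rfloor\ge N$ marked transitions.

Lemma 2 gives another pair $(\mathbf R',T')$ at the same horizon, with walk $\alpha\beta^m\gamma$. For this pair, the transitions from time $b(t)$ to time $t$ include at most one marked edge. They therefore cannot include $2|\beta|$ consecutive edges of $\beta^m$. Hence

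$$t-b(t)\le|\alpha|+|\gamma|+2|\beta|\le K.$$

The admissible scope given by $\mathbf R'$ lies within $\mathbf W^K$, which contradicts $k>K$. ∎

### B.5 Proof of Proposition 2

Both templates have an observed $S$, a latent $L$ and an action $X$, in this order. They contain the edges $S_t\to L_t\to L_{t+1}$, and $L_H$ and $X_H$ are parents of $Y$. Every closed set thus contains $X_H$ and all $S_t$, and has $L_H\in\mathbf F_{X_H}$.

**Linear window.** Add a latent $M$ with $S_t\to M_t\to X_t$ and $M_t\to M_{t+1}$. For $k<H$, the walk

$$X_H\leftarrow M_H\leftarrow\cdots\leftarrow M_0\leftarrow S_0\to L_0\to\cdots\to L_H$$

is a leak. For $k=H$, the least closed set is a certificate, because every walk from $X_H$ to $L_H$ has some $S_t$ as a fork.

**Window $p$.** Add instead the edges $S_t\to X_t\to X_{t+1}$ and a latent parent $U_t$ of $X_t$. After $X_t$, add observed nodes $C_t^{j,i}$ for $j\le m$ and $i\in\mathbb Z/p_j$, with edges

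$$C_t^{j,i}\to C_{t+1}^{j,i+1},\qquad U_t\to C_t^{j,0},\qquad C_H^{j,i}\to Y\ \text{ for }i\ne0.$$

If $p_j\nmid H-t$, then $C_t^{j,0}$ lies in every closed set, and $X_t\leftarrow U_t$ is a leak. So a certificate can contain $X_t$ only when $p\mid H-t$. For $k<p$, the walk

$$X_H\leftarrow\cdots\leftarrow X_{H-k-1}\leftarrow S_{H-k-1}\to L_{H-k-1}\to\cdots\to L_H$$

is then a leak. Hence $k^*(H)\ge p$.

For $k=p$, let $\mathbf R$ be the least closed set together with all $X_t$ for which $p\mid H-t$. At such an action, the only frontier node outside the window is $L_t$. A leak must first enter the $L$-chain from some $S_s$ with $s<t-p$. Before that, it must traverse an edge backward from slice $t-p+1$ to slice $t-p$.

The tail of this edge cannot be $X_{t-p}$ or a $C$-node in $\mathbf R$, since these are conditioned on. Each remaining $C$-node lies on a directed $C$-path disjoint from $\mathbf R$. An open walk can enter such a path only through an edge from some $U_s$, and it can then move only forward. So there is no leak. ∎

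### B.6 Proof of Theorem 4

A certificate can be checked by d-separation tests, so the problem is in NP by Theorem 1. We reduce from 3-SAT on variables $x_1,\dots,x_m$.

**Step 1: Construction.** Create an observed node $D$. For each $i$, create actions $A_i,X_i$, a latent $U_i$, and observed non-actions $B_i,T_i,N_i,D_i$, with

$$B_i\to T_i\to A_i\to X_i\to Y,\quad B_i\to D_i\to Y,\quad U_i\to N_i\to A_i,\quad U_i\to D\to Y.$$

For each clause, create an action $Q_2$, observed non-actions $Q_1,Q_3$, and latents $J,J'$, with

$$Q_2\leftarrow J\to Q_1\leftarrow J'\to Q_3.$$

Add $Q_l\to N_i$ if the clause's $l$-th literal is $x_i$, and $Q_l\to T_i$ if it is $\neg x_i$.

Put $B_i$ at time $i$. Then place the following $s$ nodes one per step, in this order: the latents other than $Y$, the triples $Q_1,Q_2,Q_3$, all $T_i$ and $N_i$, all $A_i$, and $D$. Put $X_i\prec D_i$ at time $m+s+i$, and set $k=m+s-1$. The actions $Q_2$ and $A_i$ see their entire observed past. The action $X_i$ misses exactly $B_1,\dots,B_i$.

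**Step 2: A certificate gives an assignment.** Every closed set contains $D$ and all $X_i$ and $D_i$. The walk $X_i\leftarrow A_i\leftarrow T_i\leftarrow B_i$ forces $T_i\in\mathbf R$ or $A_i\in\mathbf R$. In the second case, the walk $A_i\leftarrow N_i\leftarrow U_i$ forces $N_i\in\mathbf R$.

Set $x_i$ true exactly when $T_i\in\mathbf R$. By closedness, the node $Q_l$ of each false literal lies in $\mathbf R$. A falsified clause would therefore give the leak $Q_2\leftarrow J\to Q_1\leftarrow J'$.

**Step 3: An assignment gives a certificate.** Given a satisfying assignment, take the least closed set containing $T_i$ for each true $x_i$, and $N_i,A_i$ for each false $x_i$. Then $Q_l\in\mathbf R$ exactly when its literal is false. We check each kind of action in $\mathbf R$.

- A leak at $Q_2$ must pass through the collider $Q_1$ and end at $J'\in\mathbf F_{Q_2}$. This requires $Q_1,Q_2,Q_3\in\mathbf R$, which a satisfied clause excludes.
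- A leak at $A_i$ must reach some $U_j$, and it first does so from $N_j$. If it entered $N_j$ from a clause node, then $N_j$ is a collider. So $N_j$ and that clause node lie in $\mathbf R$, and the clause node blocks the walk. If it entered $N_j$ from $A_j$, then $A_j$ is the starting node or a collider. So $A_j$ and $N_j$ lie in $\mathbf R$, and $N_j$ blocks the walk.
- A leak at $X_i$ must reach $B_i$. If $x_i$ is false, the only parent $A_i$ blocks it. If $x_i$ is true, it first reaches $B_i$ through $T_i\in\mathbf R$, which must be a collider entered from a clause node. That clause node lies in $\mathbf R$ and blocks the walk. ∎

## C Limitations

**Cloning and arbitrary policies.** Outside the class in Proposition 1, our impossibility results concern cloning. Other policies can use an action as storage. Suppose $X_0\to X_2$, both are parents of $Y$, and $X_1$ is isolated. There is no certificate for $k=1$, yet a policy can copy $X_0$ into $X_1$ when the domain of $X_1$ is large enough. We leave open whether the absence of a certificate defeats every policy when the domains are chosen adversarially.

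**Diagram-level guarantees.** The diagram is assumed known, and the conditional distributions are assumed to be learned exactly. Our counterexample models respect the diagram, but their mechanisms need not repeat over time. We report no experiments.

**Size of the constant.** The best threshold in Theorem 3 lies between $\exp((1+o(1))\sqrt{n\ln n})$ and $2^{O(n^2)}$. We do not determine its exact growth.
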